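\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,enumitem}
\usepackage[round]{natbib}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Finite-Time Performance Bounds\\ for Two Time-Scale Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean-square error bound of Gupta, Srikant and Ying for two time-scale linear stochastic approximation with constant step sizes and Markovian samples. The main idea is to view the error as noise passed through a deterministic filter, and to observe that the impulse response of this filter has bounded total mass, however far apart the two step sizes are. The probabilistic part of the proof then makes no distinction between the time scales. The argument removes one of the original step-size restrictions, and it also yields the sharper steady-state errors that later work obtained from coupled covariance recursions.
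\end{abstract}

\section{Introduction}

Gradient temporal-difference methods such as GTD2 and TDC \citep{sutton} estimate a value function by updating two weight vectors, one with a slow step size $s=\epsilon^\alpha$ and one with a fast step size $f=\epsilon^\beta$. \citet[Theorem 1]{gsy} showed that the mean-square error of such a scheme is at most a geometrically decaying term plus a steady-state term of order $\tau f^2/s$, where $\tau$ is the mixing time of the samples. Their proof bounds the expected drift of a Lyapunov function from singular perturbation theory. It rests on five auxiliary lemmas, which include pathwise estimates over a mixing window taken from \citet{sy}, an expansion of the Markovian error into six terms, and an eigenvalue perturbation bound.

Later analyses obtain more by tracking more quantities. \citet{doan} treats time-varying step sizes by combining two drift inequalities with a separate moment bound. \citet{kaledin} obtain errors of order $s$ for the slow iterate and $f$ for the fast one when $f^2=O(s)$. They use a decoupling transformation, the Poisson equation, and three coupled covariance inequalities. The work closest to ours in its conclusions is that of \citet{kwon}, who obtain the orders $s+f^2$ and $f$, up to logarithms, without assuming $f^2=O(s)$. Their potential function combines two second moments with the Schatten norm of a cross-covariance. For nonlinear recursions, \citet{lamouri} use two drift inequalities and the Poisson equation, assuming that the iterates stay in a compact set.

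Our contribution is a proof; the orders of magnitude below are already in \citet{kwon}.
\begin{itemize}[leftmargin=*]
\item {\bf A Short Proof:} We derive the theorem of \citet{gsy} from one deterministic lemma, one lemma about the noise, and an induction. The proof differs from those above in that (i) it never computes the expected drift of a quadratic function or a cross-covariance; (ii) it uses no Poisson equation, pathwise growth estimate or eigenvalue calculation; and (iii) the interaction of the two time scales is confined to a statement about the powers of one fixed matrix.
\item {\bf Sharper Bounds from the Same Lemmas:} The proof gives the steady-state term $\tau f$ in place of $\tau f^2/s$, with no condition on $f^2/s$. A few more lines give $\tau s+\tau^2f^2$ for the slow iterate.
\end{itemize}

Several ingredients are borrowed. The coordinates and the block-diagonal quadratic form are those of singular perturbation theory \citep[Chapter 11]{khalil}, as used by \citet{gsy}. Expansion around the mean dynamics is classical; see \citet{aguech} and, for two time scales, \citet{dalal}. Conditioning one mixing time in the past follows \citet{bhandari} and \citet{sy}, and splitting a dependent sum into residue classes goes back at least to \citet{hoeffding}. Induction on past second moments was used by \citet{mitra} to simplify the single time-scale analysis, and by \citet{chandak}, together with an averaged noise sequence, for two time scales with martingale noise. What we add is the observation that the mass bound in Lemma~\ref{lem:filter} lets these tools be applied once, to the joint iterate.

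\section{Model, Notation and Assumptions}

Fix $0<\epsilon<1$ and $0<\beta<\alpha$, so that $s=\epsilon^\alpha$ and $f=\epsilon^\beta$ satisfy $0<s<f<1$. Starting from a deterministic point $(U_0,V_0)$, the algorithm is
\begin{align}
\begin{split}
U_{k+1}&=U_k+s\left(A_{uu}(X_k)U_k+A_{uv}(X_k)V_k+b_u(X_k)\right),\\
V_{k+1}&=V_k+f\left(A_{vu}(X_k)U_k+A_{vv}(X_k)V_k+b_v(X_k)\right).
\end{split}\label{eq:sa}
\end{align}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The following assumptions are all made by \citet{gsy}. Their logarithmic bound on the mixing time is not needed.

\begin{itemize}[leftmargin=*]
\item {\bf Assumption 1:} The samples $\{X_k\}$ form a time-homogeneous Markov chain. As $k\to\infty$, the expectations of the four matrices in \eqref{eq:sa} tend to limits $\bar A_{uu},\bar A_{uv},\bar A_{vu},\bar A_{vv}$, and those of $b_u(X_k)$ and $b_v(X_k)$ tend to $0$.

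\item {\bf Assumption 2:} The matrix $\bar A_{vv}$ is Hurwitz, and so is $\bar B=\bar A_{uu}-\bar A_{uv}L$, where $L=\bar A_{vv}^{-1}\bar A_{vu}$. Hence there are positive definite matrices $P_u,P_v$ with
\begin{equation}\label{eq:lyap}
\bar B^\top P_u+P_u\bar B=-I,\qquad \bar A_{vv}^\top P_v+P_v\bar A_{vv}=-I.
\end{equation}

\item {\bf Assumption 3:} Put $B(x)=A_{uu}(x)-A_{uv}(x)L$, $\tilde B(x)=A_{vu}(x)-A_{vv}(x)L$, and
\[
A(x)=\begin{pmatrix}B(x)&A_{uv}(x)\\ \tilde B(x)&A_{vv}(x)\end{pmatrix},\qquad
b(x)=\begin{pmatrix}b_u(x)\\ b_v(x)\end{pmatrix},\qquad
\bar A=\begin{pmatrix}\bar B&\bar A_{uv}\\ 0&\bar A_{vv}\end{pmatrix},
\]
so that $\E[A(X_k)]\to\bar A$. For every state $x$, each block of $A(x)$ has norm at most $1$ and each block of $b(x)$ has norm at most $b_{\max}$.

\item {\bf Assumption 4:} Let $\tilde\epsilon=2s(1+\|L\|)+2f$. The integer $\tau\ge1$ is such that, for every $x$, each block of $\E[A(X_\tau)\mid X_0=x]-\bar A$ and of $\E[b(X_\tau)\mid X_0=x]$ has norm at most $\tilde\epsilon$.
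\end{itemize}

Three conventions are used throughout.
\begin{itemize}[leftmargin=*]
\item Let $P=\mathrm{diag}(P_u,P_v)$, with extreme eigenvalues $\gamma_{\min}$ and $\gamma_{\max}$. We write $|\theta|=(\theta^\top P\theta)^{1/2}$, so that $\gamma_{\min}\|\theta\|^2\le|\theta|^2\le\gamma_{\max}\|\theta\|^2$. For a matrix, $|\cdot|$ is the induced operator norm. For a random vector, $|Y|_2=(\E[|Y|^2])^{1/2}$.

\item The letter $C$ denotes a positive constant that may change between occurrences and depends only on $\gamma_{\min}$, $\gamma_{\max}$, $\|L\|$ and $b_{\max}$. For example, $|A(x)|$, $|\bar A|$ and $|b(x)|$ are at most $C$, and $\tilde\epsilon\le Cf$.

\item Our step-size condition is
\begin{equation}\label{eq:step}
\tau f\le c\qquad\text{and}\qquad s/f\le c,
\end{equation}
where $0<c\le\min\{1,\gamma_{\max}\}$ depends on the same four quantities. We will lower $c$ twice, in the proofs of Lemma~\ref{lem:filter} and Theorem~\ref{thm:main}; no constant $C$ depends on $c$. Under \eqref{eq:step}, the number $\rho=1-s/(3\gamma_{\max})$ satisfies
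\begin{equation}\label{eq:rho}
\rho^\tau\ge1-\frac{\tau s}{3\gamma_{\max}}\ge\frac12,\qquad \rho^2\le1-\frac{s}{2\gamma_{\max}}.
\end{equation}
\end{itemize}

\section{Finite-Time Performance Bounds}

The quantity to be bounded is $\Theta_k=(U_k,Z_k)$, where $Z_k=V_k+LU_k$. Substituting $V_k=Z_k-LU_k$ in \eqref{eq:sa} gives
\begin{equation}\label{eq:joint}
\Theta_{k+1}=\Theta_k+D\left(A(X_k)\Theta_k+b(X_k)\right),\qquad D=\begin{pmatrix}sI&0\\ sL&fI\end{pmatrix},
\end{equation}
and $|D|\le Cf$. In terms of the mean matrix $G=I+D\bar A$ and the noise $N_k=(A(X_k)-\bar A)\Theta_k+b(X_k)$, this reads $\Theta_{k+1}=G\Theta_k+DN_k$. Therefore
\begin{equation}\label{eq:unroll}
\Theta_k=G^k\Theta_0+\sum_{i=0}^{k-1}G^iD\,N_{k-1-i}.
\end{equation}
The first lemma says that the impulse response $G^iD$ has bounded total mass.

\begin{lemma}\label{lem:filter}
If \eqref{eq:step} holds with $c$ small enough, then
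\[
|G|\le\rho\qquad\text{and}\qquad\sum_{i\ge0}\rho^{-i}|G^iD|\le C.
\]
\end{lemma}

The second lemma bounds the response of any deterministic filter to the noise. Let $r_j=1+|\Theta_j|_2$, which is finite because each $\Theta_j$ is a bounded random vector.

\begin{lemma}\label{lem:noise}
Suppose that \eqref{eq:step} holds and that $r_j\le R\rho^{j-k}$ for all $0\le j<k$. Let $H_0,\dots,H_{k-1}$ be deterministic matrices and put $h_i=\rho^{-i}|H_i|$. Then
\[
\Big|\sum_{i=0}^{k-1}H_iN_{k-1-i}\Big|_2\le CR\left(\Big(\tau\sum_i h_i^2\Big)^{1/2}+\tau f\sum_i h_i\right).
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:filter} and~\ref{app:noise}. To see what the first one captures, take the uncoupled scalar example $G=\mathrm{diag}(1-s,1-f)$, $D=\mathrm{diag}(s,f)$. The slow response $s(1-s)^i$ is low and long, the fast response $f(1-f)^i$ is high and short, and each sums to $1$. The cruder bound $|G^iD|\le|G|^i|D|$ pairs the fast height with the slow duration. It loses a factor $f/s$, which is exactly the gap between $\tau f$ and $\tau f^2/s$.

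The two lemmas combine to give the main bound.

\begin{theorem}\label{thm:main}
There are $c,C_0>0$, depending only on $\gamma_{\min}$, $\gamma_{\max}$, $\|L\|$ and $b_{\max}$, such that under \eqref{eq:step}, for every $k\ge0$,
\[
\E[\|\Theta_k\|^2]\le\frac{\gamma_{\max}}{\gamma_{\min}}\left(1-\frac{s}{2\gamma_{\max}}\right)^k\left(1.5\|\Theta_0\|\right)^2+C_0\,\tau f.
\]
\end{theorem}

\begin{proof}
Let $w_k=1+\rho^k|\Theta_0|$. We show by strong induction that $r_k\le2w_k$. Suppose this holds at all $j<k$, which is vacuous for $k=0$. Since $w_j\le\rho^{j-k}w_k$, Lemma~\ref{lem:noise} applies with $R=2w_k$ and $H_i=G^iD$. By Lemma~\ref{lem:filter}, $h_i\le|D|\le Cf$ and $\sum_ih_i\le C$, so $\sum_ih_i^2\le Cf$. As $\tau f\le1$, identity \eqref{eq:unroll} gives
\begin{equation}\label{eq:key}
|\Theta_k|_2\le\rho^k|\Theta_0|+C_1\sqrt{\tau f}\,w_k,
\end{equation}
where $C_1$ is a constant of the same kind as $C$. Lower $c$ so that $C_1\sqrt c\le0.05$. Then $r_k\le1.05\,w_k$, which closes the induction.

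Thus \eqref{eq:key} holds for all $k$, and it implies $|\Theta_k|_2\le1.05\,\rho^k|\Theta_0|+C_1\sqrt{\tau f}$. Squaring, and using $2(1.05)^2\le(1.5)^2$, we get
\[
\gamma_{\min}\E[\|\Theta_k\|^2]\le\gamma_{\max}\,\rho^{2k}\left(1.5\|\Theta_0\|\right)^2+2C_1^2\,\tau f.
\]
The bound on $\rho^2$ in \eqref{eq:rho} finishes the proof.
\end{proof}

The original statement is a weakening of Theorem~\ref{thm:main}.

\begin{corollary}[Theorem 1 of \citealp{gsy}]\label{cor:gsy}
Let $\kappa_1\in(0,1]$. There are positive constants $\eta_1,\eta_2,\kappa_2$, independent of $\epsilon$, $\alpha$ and $\beta$, with the following property. If
\[
\eta_1\tilde\epsilon\tau+2\frac{\tilde\epsilon^2}{\epsilon^\alpha}\gamma_{\max}\le\frac{\kappa_1}{2}
\qquad\text{and}\qquad
g:=\frac{\kappa_1}{2}-\kappa_2\epsilon^{\alpha-\beta}>0,
\]
then for every $k\ge\tau$,
\[
\E[\|\Theta_k\|^2]\le\frac{\gamma_{\max}}{\gamma_{\min}}\left(1-\frac{\epsilon^\alpha g}{\gamma_{\max}}\right)^{k-\tau}\left(1.5\|\Theta_0\|+0.5b_{\max}\right)^2+\epsilon^{2\beta-\alpha}\,\frac{\gamma_{\max}}{\gamma_{\min}}\,\frac{\eta_2\tau}{g}.
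\]
\end{corollary}

\begin{proof}
Take $\eta_1=\kappa_2=1/(2c)$ and $\eta_2=C_0$. The first hypothesis gives $\tau f\le\tau\tilde\epsilon\le c$, and the second gives $s/f\le c$. So Theorem~\ref{thm:main} applies. Since $0<g\le1/2$ and $f\le f^2/s=\epsilon^{2\beta-\alpha}$, each of its two terms is at most the corresponding term above.
\end{proof}

The condition $g>0$ is implicit in the original theorem: its proof sums a geometric series with ratio $1-\epsilon^\alpha g/\gamma_{\max}$, and Section 4 of that paper imposes the condition explicitly. The original $\kappa_1$ is at most $1$, so it is covered. The remaining constants are asserted there to be independent of $\epsilon$, and ours are, although their values differ and we have not optimized them. If $\eta_1$ is allowed to depend on $\alpha$ and $\beta$, then $\kappa_2\ge0$ can also be prescribed freely. Indeed, $s/f=f^{(\alpha-\beta)/\beta}$, so for large $\eta_1$ the first hypothesis alone implies \eqref{eq:step}.

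\section{A Sharper Bound for the Slow Iterate}

In GTD2 and TDC the value function is read from $U_k$ alone, so it is natural to ask whether $U_k$ is more accurate than $\Theta_k$. It is, because its impulse response has height $O(s)$.

\begin{corollary}\label{cor:slow}
Under the hypotheses of Theorem~\ref{thm:main}, for every $k\ge0$,
\[
\E[\|U_k\|^2]\le C\left(\left(1-\frac{s}{2\gamma_{\max}}\right)^k\|\Theta_0\|^2+\tau s+\tau^2f^2\right).
\]
\end{corollary}

\begin{proof}
Let $\Pi=\mathrm{diag}(I,0)$, so that $|\Pi|=1$ and $|\Pi(I-G)|=|\Pi D\bar A|\le Cs$. Since $G^j\to0$,
\[
H_i:=\Pi G^iD=\sum_{j\ge i}\Pi(I-G)\,G^jD.
\]
Lemma~\ref{lem:filter} gives $h_i\le Cs\sum_{j\ge i}\rho^{-j}|G^jD|\le Cs$. It also gives $\sum_ih_i\le C$, because $|H_i|\le|G^iD|$. Multiply \eqref{eq:unroll} by $\Pi$ and apply Lemma~\ref{lem:noise}, again with $R=2w_k$, to get
\[
|\Pi\Theta_k|_2\le\rho^k|\Theta_0|+C\left(\sqrt{\tau s}+\tau f\right)\left(1+\rho^k|\Theta_0|\right).
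\]
Now square, and use $\tau s\le\tau f\le1$ and \eqref{eq:rho}.
\end{proof}

\section{Conclusion}

We have proved the finite-time bound of \citet{gsy} by separating its two difficulties. The coupling of the time scales is handled by a deterministic bound on an impulse response. The Markovian dependence is handled by one conditional expectation and orthogonality. Together these also give the improved steady-state orders for the joint iterate and for the slow iterate.

\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

For $\theta=(u,z)$, put $y=\bar Bu+\bar A_{uv}z$ and $q=s\|u\|^2+f\|z\|^2$. Then $(G-I)\theta=(sy,\ sLy+f\bar A_{vv}z)$, and \eqref{eq:lyap} gives
\begin{align*}
|G\theta|^2-|\theta|^2
&=-q+2s\,u^\top P_u\bar A_{uv}z+2s\,z^\top P_vLy+|(G-I)\theta|^2\\
&\le-q+C\left(s\|u\|\|z\|+s\|z\|^2+s^2\|u\|^2+f^2\|z\|^2\right).
\end{align*}
The four terms in parentheses are at most $\sqrt{s/f}\,q$, $(s/f)q$, $sq$ and $fq$ respectively, so each is at most $\sqrt c\,q$. For $c$ small enough, therefore,
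\[
|G\theta|^2\le|\theta|^2-\tfrac45\,q.
\]
We always have $q\ge s|\theta|^2/\gamma_{\max}$, and when $u=0$ we have $q\ge f|\theta|^2/\gamma_{\max}$. Let $\lambda=1/(15\gamma_{\max})$, so that $\rho=1-5\lambda s$, and let $Q=\mathrm{diag}(0,I)$, so that $|Q|=1$. Using $\sqrt{1-x}\le1-x/2$, we obtain
\begin{equation}\label{eq:contract}
|G|\le1-6\lambda s\le\rho,\qquad |GQ|\le1-6\lambda f.
\end{equation}

For a matrix $M$, write $S(M)=\sum_{i\ge0}\rho^{-i}|G^iM|$. This function is subadditive and satisfies $S(MM')\le S(M)|M'|$. By \eqref{eq:contract} and a geometric series, $S(M)\le|M|/(\lambda s)<\infty$. In particular, $S(M)\le C$ for each of the two matrices
\[
D-fQ=s\begin{pmatrix}I&0\\ L&0\end{pmatrix},\qquad (I-Q)GQ=s\begin{pmatrix}0&\bar A_{uv}\\ 0&0\end{pmatrix}.
\]
Separating the term $i=0$ of $S(Q)$, and then writing $GQ=Q\cdot GQ+(I-Q)GQ$, we find
\[
\rho\,S(Q)=\rho+S(GQ)\le(1-6\lambda f)\,S(Q)+C.
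\]
Since $\rho-(1-6\lambda f)=6\lambda f-5\lambda s\ge\lambda f$, it follows that $fS(Q)\le C$. Hence $S(D)\le fS(Q)+S(D-fQ)\le C$. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $\F_j=\sigma(X_0,\dots,X_j)$. Both $\Theta_j$ and $N_j$ are $\F_j$-measurable. By Assumption 3 and \eqref{eq:joint},
\begin{equation}\label{eq:onestep}
|N_j|_2\le Cr_j,\qquad|\Theta_{j+1}-\Theta_j|_2\le Cfr_j.
\end{equation}
For $0\le j<k$, write $N_j=m_j+e_j$, where $e_j=\E[N_j\mid\F_{j-\tau}]$ if $j\ge\tau$ and $e_j=0$ otherwise. We bound the two parts separately. In both, $j=k-1-i$, so that $|H_i|\rho^{j-k}=h_i/\rho\le2h_i$.

First, $|m_j|_2\le|N_j|_2\le CR\rho^{j-k}$. If $0\le l\le j-\tau$, then $m_l$ is $\F_{j-\tau}$-measurable and $\E[m_j\mid\F_{j-\tau}]=0$. So the vectors $H_im_{k-1-i}$ with $i$ in one residue class modulo $\tau$ are orthogonal for the inner product $\E[Y^\top PY']$. Pythagoras' theorem within each class and the Cauchy--Schwarz inequality across the $\tau$ classes give
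\[
\Big|\sum_iH_im_{k-1-i}\Big|_2^2\le\tau\sum_i|H_im_{k-1-i}|_2^2\le CR^2\,\tau\sum_ih_i^2.
\]

Second, for $j\ge\tau$,
\[
N_j=\left[(A(X_j)-\bar A)\Theta_{j-\tau}+b(X_j)\right]+(A(X_j)-\bar A)(\Theta_j-\Theta_{j-\tau}).
\]
By the Markov property and Assumption 4, the conditional expectation of the bracket given $\F_{j-\tau}$ has norm at most $Cf(1+|\Theta_{j-\tau}|)$. Conditional expectation does not increase $|\cdot|_2$, so \eqref{eq:onestep} and $\rho^{-\tau}\le2$ yield
\[
|e_j|_2\le Cfr_{j-\tau}+C|\Theta_j-\Theta_{j-\tau}|_2\le Cf\sum_{l=j-\tau}^{j-1}r_l\le CR\,\tau f\rho^{j-k}.
\]
By the triangle inequality, $|\sum_iH_ie_{k-1-i}|_2\le CR\,\tau f\sum_ih_i$. Adding the bounds on the two parts proves the lemma. \qed

\end{document}
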